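# The Memory of a Long Prompt Grows as the Square Root of the Logarithm of Its Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two limits are known on what prompt tuning can store in a frozen transformer. One is linear in the prompt length, and the other does not depend on the length. We determine what happens between them. Consider a masked transformer with head dimension $s$, and prompts of at most $n$ tokens of norm at most $r$. For almost every choice of weights, at fixed small relative precision and for large $r$, the memory grows linearly only until $n\approx r^{s-1}$, up to logarithmic factors. For $r^s\le n\le e^{r^2}$ it is of order $r^{s-1}\sqrt{\log n}$, and it then saturates at $r^s$. These last two orders are exact up to constants for one layer. At every depth greater than one, they are multiplied by exactly $(\log r)^{s/2+1}$. We also find the sharp dependence on the precision, which is polylogarithmic. The upper bounds hold for all weights. In particular, filling the memory of a transformer takes an exponentially long prompt.

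## 1 Introduction

A frozen transformer can be adapted to a task by optimizing a block of vectors, the pre-prompt, which is placed before every input (Li and Liang, 2021; Lester et al., 2021). Everything the model learns about the task must then fit in this block.

Meyer et al. (2025) proved two limits on how much fits when the tokens are bounded. The stored information is at most linear in the length of the pre-prompt, and it is also bounded independently of that length. Together, these results suggest a memory that fills at a constant rate until it is full. However, both are upper bounds, and they do not say where one regime gives way to the other. We therefore ask:

*What happens between the two limits? How long must a pre-prompt be to fill the memory of a transformer, and what do additional tokens contribute on the way?*

We find a third regime, which is exponentially longer than the linear one. Let $s$ be the head dimension and $r$ the bound on the token norms. At fixed small relative precision, almost every masked transformer behaves as follows for large $r$.

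| Length budget $n$ | Memory, one layer | Memory, two or more layers |
|---|---|---|
| $n\le r^{s-1}$ | $n$, up to a factor $\log r$ | $n$, up to a factor $\log r$ |
| $r^s\le n\le e^{r^2}$ | $\Theta(r^{s-1}\sqrt{\log n})$ | $\Theta(r^{s-1}\sqrt{\log n}\,(\log r)^{s/2+1})$ |
| $n\ge e^{r^2}$ | $\Theta(r^s)$ | $\Theta(r^s(\log r)^{s/2+1})$ |

The middle row has a simple explanation. The highest-scoring key depends only on the direction of the query. Scores of size $r^2$ resolve directions up to an angle $1/r$, which gives $r^{s-1}$ addresses. To use the norm of the query as a further address, the keys need additive biases. A pre-prompt can create a bias $b$ by repeating a token $e^b$ times. Separating $J$ evenly spaced norms takes biases of order $J^2$, so $J\approx\sqrt{\log n}$. We prove that this scheme can be run inside almost every transformer, and that no other use of the length gives a better order of growth.

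### 1.1 Contributions

- We bound the memory of every masked transformer jointly in length, radius and precision (Theorem 4.2). The bound is polynomial in $r$ and polylogarithmic in the precision. Its exponents involve the head dimension, and not the embedding dimension or the number of heads.
- We prove a lower bound that matches it up to constants for long pre-prompts, for almost every transformer of any depth (Theorem 4.3).
- We deduce that some pre-prompts of length $n$ cannot be shortened to length $n^c$, even for $n$ as large as $e^{r^2}$. We also determine the number of memorizable input/output pairs, up to constants for one layer, and the worst-case approximation rank of attention with $n$ keys (Section 5).

### 1.2 Related Works

**Memory of Prompt Tuning.** The length-independent argument of Meyer et al. (2025) covers the pre-prompts in Wasserstein distance. At precision $\varepsilon$, it gives an entropy of order $(Lr/\varepsilon)^d\log(Lr/\varepsilon)$. Here $d$ is the embedding dimension, and $L$ is a Lipschitz constant whose estimate is exponential in $r^2$. Meyer et al. (2026) obtain a linear bound and a length-independent bound for generated sequences under finite-precision assumptions, again with exponent $d$. They compare the linear bound with experiments in the style of Kuratov et al. (2025). We follow their approach of counting distinguishable outputs.

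**Universality of Prompt Tuning.** Wang et al. (2023), Petrov et al. (2024) and Hu et al. (2025) construct transformers that are universal under prompting. Hsu and Lai (2026) obtain universality with random weights. These works do not give matching bounds on the memory of a fixed deep network.

**Compression of One Attention Head.** Subsets of keys that preserve attention, and streaming summaries of attention, are studied by Liberty et al. (2026), Cohen (2026) and Chen et al. (2026). For scores bounded by $\beta$, the subset bounds are exponential in $\beta$.

The closest work is that of Sui et al. (2026) on the approximation rank of one attention matrix. They obtain the order $\beta^{(s-1)/2}$ on the sphere and, with exponentially many keys, the order $\beta^{s/2}$ on the ball. Their bounds do not determine the order at intermediate lengths. Gaussian-shaped grids of keys and the use of repetitions as biases appear in their lower bounds, and we use both.

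**Tools.** The entropy of Lipschitz convex functions goes back to Dudley (1974) and Bronshtein (1976); see also Guntuboyina and Sen (2013). We need a refinement that takes the intercepts of the tangent planes into account. Our proof uses the parametrization of monotone sets by Minty (1962). It also combines Macbeath regions with Mahler's inequality, an idea used by Arya et al. (2023). Taylor approximation of attention is standard (Alman and Song, 2023).

### 1.3 Notations

For a vector, $\|\cdot\|$ is the Euclidean norm. For a sequence of tokens, it is the largest norm of a token. We write $B^d(r)$ for the closed ball of radius $r$ in $\mathbb R^d$, $\mathbf e_i$ for the coordinate vectors, and $[P,X]$ for concatenation.

The constants $c,C>0$ may change from line to line. In statements about a transformer they may depend on its weights, its dimensions and the input length. Unless stated otherwise, they do not depend on the length budget, the radius or the precision. We write $a\asymp b$ for $cb\le a\le Cb$.

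## 2 Masked Transformers

We use the architecture of Meyer et al. (2025) with masked self-attention. It has no layer normalization or positional encoding.

**Definition 2.1 (Masked Transformer).** A head has weights $W_q,W_k\in\mathbb R^{s\times d}$, $W_v\in\mathbb R^{s'\times d}$ and $W_o\in\mathbb R^{d\times s'}$. Put $A=W_k^\top W_q$ and $V=W_oW_v$. A layer with $h$ heads maps the states $z_1,z_2,\dots$ to

$$
z_i\mapsto \operatorname{MLP}\Big(z_i+\sum_{\text{heads}}V\,\frac{\sum_{j\le i}z_j\exp(z_j^\top Az_i)}{\sum_{j\le i}\exp(z_j^\top Az_i)}\Big),
$$

where $\operatorname{MLP}(z)=z+W_2\operatorname{ReLU}(W_1z+b_1)+b_2$. A masked transformer $\tau$ is a composition of $l$ such layers.

We assume $s\ge2$ throughout. The lower bounds also use the following condition, which holds in the usual case $d=hs$ with $h\ge2$.

**Assumption 2.2.** $s<d$ and $h<d$.

"Almost every transformer" means Lebesgue-almost every choice of weights, for any fixed architecture that satisfies Assumption 2.2.

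## 3 Covering Numbers of Log-Partition Functions

A pre-prompt acts on a head through functions of the form

$$
f(q)=\log\sum_{j=1}^n w_je^{\langle k_j,q\rangle},\qquad q\in\mathbb R^s,\quad w_j>0. \tag{1}
$$

In this section and in Appendix A, constants depend only on $s$.

**Definition 3.1.** Let $\mathcal C(\beta,H)$ be the set of suprema of affine functions $\langle g,\cdot\rangle+\omega$ with $\|g\|\le\beta$ and $|\omega|\le H$. Let $\mathcal Z(\beta,H)$ be the set of functions (1), with any number of terms, that agree on $B^s(3)$ with a member of $\mathcal C(\beta,H)$. Put

$$
\Phi(\beta,H)=(1+\beta)^{(s-1)/2}(1+H)^{1/2}.
$$

For a class of functions $\mathcal F$, let $\mathcal E(\mathcal F,\delta)$ be the logarithm of the least number of sets of diameter at most $\delta$, in the supremum norm on $B^s(1)$, that cover $\mathcal F$.

Two observations place the functions (1) in these classes.

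**(O1)** If $\|k_j\|\le\beta$ and $1\le w_j\le3$, then $f\in\mathcal C(\beta,\log 3n)$. Indeed, $f(q)$ is the maximum of $\langle\sum_jp_jk_j,q\rangle+\sum_jp_j\log(w_j/p_j)$ over probability vectors $p$.

**(O2)** A convex $\beta$-Lipschitz function $f$ agrees on $B^s(3)$ with a member of $\mathcal C(\beta,|f(0)|+6\beta)$, namely the supremum of its tangents at points of that ball.

Thus the length controls only the intercepts. The next lemma shows that the intercepts account for exactly one of the $s$ dimensions.

**Lemma 3.2 (Flat Cells).** Let $f\in\mathcal C(\beta,H)$. There are at most $C\Phi(\beta,H)$ points $q_a\in B^s(1)$, with symmetric convex bodies $U_a\subset B^s(2)$, such that:

- the sets $q_a+\frac12U_a$ cover $B^s(1)$;
- $0\le f-\ell_a\le2$ on $q_a+U_a$, where $\ell_a$ is a supporting affine function of $f$ at $q_a$.

**Proposition 3.3.** For all $\beta,H\ge0$ and $\Lambda\ge1$,

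$$
\mathcal E(\mathcal C(\beta,H),1)\le C\Phi(\beta,H),
$$

$$
\mathcal E(\mathcal Z(\beta,H),e^{-\Lambda})\le C\Lambda^{s/2+1}(\beta+\Lambda)^{(s-1)/2}(H+\Lambda)^{1/2}.
$$

When $H=\beta$, the first bound is the classical order $\beta^{s/2}$. Both results are proved in Appendix A.

## 4 The Memory of a Masked Transformer

### 4.1 Distinguishable Pre-Prompts

Fix an input length $m\ge1$. For a pre-prompt $P$ and an input $X$ of length $m$, let $\tau_P(X)$ be the last $m$ columns of $\tau([P,X])$. All tokens of $P$ and $X$ lie in $B^d(r)$, and outputs are compared at precision $\varepsilon=\gamma r$.

**Definition 4.1 (Memory).** Two pre-prompts $P,P'$ are *$\gamma$-distinguishable* if $\|\tau_P(X)-\tau_{P'}(X)\|>\gamma r$ for some input $X$. The *memory* $\mathsf M(n,r,\gamma)$ is the base-2 logarithm of the largest number of pairwise $\gamma$-distinguishable nonempty pre-prompts of length at most $n$.

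This is the number of bits that can be written into the pre-prompt and recovered by querying the model. For the rest of this section, put

$$
H=\min\{\log n,\,r^2\},\qquad
\Lambda=\begin{cases}\log(1/\gamma)&\text{if }l=1,\\ \log(r/\gamma)&\text{if }l\ge2.\end{cases}
$$

### 4.2 The Limit for Every Transformer

**Theorem 4.2.** For every masked transformer and all $n\ge1$, $r\ge2$ and $0<\gamma\le1/3$,

$$
\mathsf M(n,r,\gamma)\le C\min\Big\{n\log\frac r\gamma,\ \ \Lambda^{s/2+1}(r^2+\Lambda)^{(s-1)/2}(H+\Lambda)^{1/2}\Big\}.
$$

The first term is the linear bound of Meyer et al. (2025). The second is new. At a fixed radius, it gives $O(\log^{s+1}(1/\gamma))$ bits for pre-prompts of unlimited length.

*Sketch of Proof.* Because of the mask, the states of the pre-prompt do not depend on the input. They affect the output only through $lh(d+1)$ functions of the form (1). An error in these functions is multiplied by $O(r^2)$ in each later layer, and we apply Proposition 3.3 at the resulting precision. The full proof is in Appendix B.

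### 4.3 Almost Every Transformer Attains the Limit

**Theorem 4.3.** For almost every masked transformer, there are $r_0,n_0,\gamma_0>0$ such that the following hold for $r\ge r_0$ and $0<\gamma\le\gamma_0$.

1. If $n\ge r^s$ and $\log(1/\gamma)\le H$, then
$$
\mathsf M(n,r,\gamma)\asymp \Lambda^{s/2+1}\,r^{s-1}\sqrt{\min\{\log n,\,r^2\}}.
$$
2. If $n\ge n_0$, then $\mathsf M(n,r,\gamma)\ge c\min\{n,r^{s-1}\}$.

Fixing $\gamma$ gives the table of Section 1. In the remaining range $r^{s-1}\le n\le r^s$, the memory is $r^{s-1}$ up to a power of $\log r$. Reaching a constant fraction of the full memory requires $n\ge e^{cr^2}$.

The proof starts from the following statement about one head.

**Lemma 4.4 (Storage).** Let $0<\eta\le1$. There are $\alpha=\alpha(s)\in(0,1/8]$ and $C_*=C_*(s,\eta)$ with the following property. For all integers $N\ge J\ge1$ and $D\ge1$, there are

- a list of at most $N^{s-1}e^{C_*DJ^2}$ keys $k_j\in B^s(C_*DN^2)$, and
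- $K=N^{s-1}JD^s$ queries $q_i$ with $\|q_i-\mathbf e_s\|\le\sqrt s\,\eta$,

such that every $\hat v\in[-\alpha^D,\alpha^D]^K$ admits values $v_j\in[-1,1]$ with

$$
|\bar v_i-\hat v_i|\le\alpha^{3D}\ \text{ for all }i,\qquad\text{where}\quad
\bar v_i=\frac{\sum_jv_je^{\langle k_j,q_i\rangle}}{\sum_je^{\langle k_j,q_i\rangle}}.
$$

*Sketch of Proof of Theorem 4.3.* We run Lemma 4.4 in one head of the first layer. A fixed prefix of the pre-prompt draws the attention of all other heads away from the stored data. If there is a second layer, the prefix also creates a tie between two keys in one of its heads. Near this tie, the head amplifies small differences by a factor of order $r^2$. This changes $\Lambda$ from $\log(1/\gamma)$ to $\log(r/\gamma)$. The lemma is proved in Appendix C and the theorem in Appendix D.

**Remark 4.5 (Scope).** The results are asymptotic for a fixed network, and we do not control how the constants grow with the dimensions. The lower bounds use real-valued tokens. The upper bound uses the mask when $l\ge2$, and we make no claim about deep unmasked transformers.

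## 5 Consequences

The results of this section are proved in Appendix E.

### 5.1 Long Pre-Prompts Cannot Always Be Shortened

**Corollary 5.1.** For almost every masked transformer and every sufficiently small fixed $\gamma$, there is $c>0$ such that the following holds for large $r$. If $r^{s/c}\le n\le e^{r^2}$, then some pre-prompt of length at most $n$ is $\gamma$-distinguishable from every pre-prompt of length at most $n^c$.

The behavior of any pre-prompt can thus be described with polynomially many bits in $r$, while reproducing it with a pre-prompt can require $e^{cr^2}$ tokens.

### 5.2 The Number of Input/Output Pairs

As in Meyer et al. (2025), outputs $(Y^i)_{i\le k}$ are *accessible* for inputs $(X^i)_{i\le k}$ if one pre-prompt achieves $\|\tau_P(X^i)-Y^i\|\le\gamma r$ for all $i$. We require this pre-prompt to have length at most $n$.

Let $\mathsf K(n,r,\gamma)$ be the largest $k$ for which there are inputs $X^i$ and targets $Y^i_\pm$, with $\|Y^i_+-Y^i_-\|>3\gamma r$, such that all $2^k$ choices of targets are accessible.

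**Corollary 5.2.** For every masked transformer, $\mathsf K\le\mathsf M$. For any $k$ inputs, the accessible outputs occupy at most a fraction $2^{\mathsf M}(2\gamma)^{dmk}$ of the volume of $B^d(r)^{mk}$.

Conversely, take $m=1$ and almost any transformer, and fix a sufficiently small $\gamma$. Then for large $r$ and all $n\ge r^s$,

$$
\mathsf K(n,r,\gamma)\ge c\,r^{s-1}\sqrt{\min\{\log n,r^2\}}.
$$

This is sharp up to constants depending on $\gamma$ when $l=1$, and up to a further factor $(\log r)^{s/2+1}$ otherwise.

### 5.3 The Approximation Rank of Attention

Following Sui et al. (2026), the $\varepsilon$-rank of an attention matrix is the least rank of a matrix whose rows are within $\varepsilon$ of its rows in $\ell_1$.

**Corollary 5.3.** Fix $s\ge2$ and a sufficiently small $\varepsilon>0$. For large $\beta$ and $n\ge\beta^{s/2}$, consider attention matrices with at most $n$ keys in $B^s(\beta)$ and queries in $B^s(1)$. Their largest $\varepsilon$-rank is

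$$
\Theta_{s,\varepsilon}\big(\beta^{(s-1)/2}\sqrt{\min\{\log n,\beta\}}\big).
$$

## 6 Conclusion

The linear and the length-independent limits of prompt tuning are separated by a regime in which the memory grows as $\sqrt{\log n}$. This holds for almost every masked transformer, with exponents set by the head dimension. A second layer contributes a power of $\log r$, and further layers affect only the constants. The exact logarithmic factors for $n<r^s$ remain open.

## References

- J. Alman and Z. Song. Fast attention requires bounded entries. *NeurIPS*, 2023.
- S. Arya, G. D. da Fonseca and D. M. Mount. Economical convex coverings and applications. arXiv:2303.08349, 2023.
- E. M. Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.* 17, 1976.
- J. Y. Chen, Y. Feng, P. Indyk, M. Kapralov, E. Kochetkova and B. Prokhorov. Towards tight bounds for streaming attention. arXiv:2606.07205, 2026.
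- O. I. Cohen. Query-oblivious coresets for softmax attention: improved bounds and efficient constructions. arXiv:2609.06327, 2026.
- R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10, 1974.
- A. Guntuboyina and B. Sen. Covering numbers for convex functions. *IEEE Trans. Inf. Theory* 59, 2013.
- A. Hsu and R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
- J. Y.-C. Hu et al. Fundamental limits of prompt tuning transformers: universality, capacity and efficiency. *ICLR*, 2025.
- Y. Kuratov, M. Arkhipov, A. Bulatov and M. Burtsev. Cramming 1568 tokens into a single vector and back again. *ACL*, 2025.
- B. Lester, R. Al-Rfou and N. Constant. The power of scale for parameter-efficient prompt tuning. *EMNLP*, 2021.
- X. L. Li and P. Liang. Prefix-tuning: optimizing continuous prompts for generation. *ACL*, 2021.
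- E. Liberty, A. Andoni and E. Kleiner. Nearly optimal attention coresets. arXiv:2605.05602, 2026.
- M. Meyer, M. Michelessa, C. Chaux and V. Y. F. Tan. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
- M. Meyer, M. Michelessa, C. Chaux and V. Y. F. Tan. How many different outputs can a transformer generate? *ICML*, 2026. arXiv:2605.22223.
- G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.
- A. Petrov, P. Torr and A. Bibi. Prompting a pretrained transformer can be a universal approximator. *ICML*, 2024.
- C. A. Rogers and G. C. Shephard. The difference body of a convex body. *Arch. Math.* 8, 1957.
- Y. Sui, J. Zhang and Y. Tang. Intrinsic interaction geometry controls the low-rank complexity of softmax attention. arXiv:2608.28150, 2026.
- Y. Wang, J. Chauhan, W. Wang and C.-J. Hsieh. Universality and limitations of prompt tuning. *NeurIPS*, 2023.

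## A Proofs of the Covering Bounds

We use three standard facts, where $U^\circ$ denotes the polar of $U$.

- A symmetric convex body $U\subset\mathbb R^s$ satisfies $\operatorname{Vol}(U)\operatorname{Vol}(U^\circ)\ge c$. This is Mahler's bound, and it follows from John's ellipsoid theorem.
- A convex body $U\subset\mathbb R^s$ satisfies $\operatorname{Vol}(U-U)\le4^s\operatorname{Vol}(U)$ (Rogers and Shephard, 1957).
- For $\delta\le1$, the unit ball of an $N$-dimensional normed space has a $\delta$-net of size at most $(3/\delta)^N$.

Define the approximate subdifferential

$$
\partial_1f(q)=\{g:\ f(y)\ge f(q)+\langle g,y-q\rangle-1\text{ for all }y\}.
$$

**Lemma A.1.** If $f\in\mathcal C(\beta,H)$, then $\int_{[-2,2]^s}\operatorname{Vol}(\partial_1f(q))\,dq\le C\Phi(\beta,H)$.

*Proof.* The integral is the volume of the closed set $\Omega$ of pairs $(q,g)$ with $q\in[-2,2]^s$ and $g\in\partial_1f(q)$. For such a pair, put $\omega=f(q)-\langle g,q\rangle$.

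Since $f$ is $\beta$-Lipschitz, $\|g\|\le\beta$. Taking $y=0$ gives $\omega\le H+1$. For $\lambda\ge1$, the definitions of $\partial_1f$ and $\mathcal C(\beta,H)$ give

$$
\omega+\lambda\langle g,q\rangle-1\le f(\lambda q)\le\lambda f(q)+(\lambda-1)H.
$$

Letting $\lambda\to\infty$ yields $\omega\ge-H$.

Signed permutations of the coordinates preserve the class, so it suffices to treat the pyramid $\max_i|q_i|=q_s$. Cut it into slabs $\rho/2<q_s\le\rho$, for $\rho=2,1,\frac12,\dots$. On one slab, use the coordinates

$$
\xi=\frac{(q_1,\dots,q_{s-1},1)}{q_s},\qquad \pi=(g_1,\dots,g_{s-1},\omega).
$$

We have $dq=q_s^{s+1}d\xi$ and, for fixed $q$, $d\pi=q_s\,dg$. Hence $dq\,dg=q_s^s\,d\xi\,d\pi$.

Any two points of $\Omega$ satisfy $\tilde\omega+\langle\tilde g,\tilde q\rangle\ge\omega+\langle g,\tilde q\rangle-1$. If both lie over the slab, dividing by $\tilde q_s$ gives

$$
\langle\tilde\pi-\pi,\tilde\xi\rangle+\tilde g_s-g_s\ge-2/\rho.
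$$

Exchange the two points and add the inequalities:

$$
\langle\tilde\pi-\pi,\tilde\xi-\xi\rangle\ge-4/\rho. \tag{2}
$$

For $i<s$ we have $|\xi_i|\le1$ and $|\pi_i|\le1+\beta$. Also $|\xi_s|\le2/\rho$ and $|\pi_s|\le1+H$. Multiplying $\xi_i$ and dividing $\pi_i$ by the same positive number preserves both volume and (2). We may therefore assume that $|\xi_i|$ and $|\pi_i|$ are both at most $\sqrt{1+\beta}$ for $i<s$, and at most $\sqrt{2(1+H)/\rho}$ for $i=s$.

Now $\xi+\pi$ lies in a box of volume $C\Phi(\beta,H)\rho^{-1/2}$. When $\xi+\pi$ is fixed, (2) confines $\xi$ to a set of diameter at most $2\rho^{-1/2}$. The slab thus contributes at most

$$
C\rho^s\cdot\Phi(\beta,H)\rho^{-1/2}\cdot\rho^{-s/2}=C\Phi(\beta,H)\rho^{(s-1)/2}.
$$

The sum over $\rho$ converges because $s\ge2$. ∎

**Proof of Lemma 3.2.** Let $F=f+\|\cdot\|$, which belongs to $\mathcal C(\beta+1,H)$. Define

$$
U_q=\{y:\ F(q+y)+F(q-y)-2F(q)\le2\}.
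$$

This is a symmetric convex body contained in $B^s(1+\|q\|)$. Fix a subgradient $g_0$ of $F$ at $q$, and put $\phi(y)=F(q+y)-F(q)-\langle g_0,y\rangle\ge0$.

*Nearby bodies are comparable.* If $p=q+a$ with $a\in\frac12U_q$, then

$$
\tfrac14U_q\subset U_p\subset2U_q. \tag{3}
$$

For the first inclusion, let $y\in\frac12U_q$. Then $\phi(a+y)+\phi(a-y)-2\phi(a)\le4$, so $y/2\in U_p$ by convexity. For the second, let $y\in U_p$. Then

$$
\phi(\tfrac y2)+\phi(-\tfrac y2)\le\tfrac12\big(\phi(a+y)+\phi(a-y)\big)+\phi(-a)\le1+\phi(a)+\phi(-a)\le2.
$$

*A small body forces a large subdifferential.* Let $S=\{\phi\le1\}$. If $g\in S^\circ$, then $\langle g,y\rangle\le\max\{1,\phi(y)\}$ for all $y$. Hence $g_0+S^\circ\subset\partial_1F(q)$. Since $S\cap(-S)\subset U_q$, we also have

$$
U_q^\circ\subset\operatorname{conv}(S^\circ\cup-S^\circ)\subset S^\circ-S^\circ.
$$

The first two standard facts give

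$$
\operatorname{Vol}(U_q)\operatorname{Vol}(\partial_1F(q))\ge c. \tag{4}
$$

*The cover.* Consider points $q_a\in B^s(1)$ for which the sets $q_a+\frac1{18}U_a$ are disjoint, where $U_a=U_{q_a}$. By (3) and (4), the integral of $\operatorname{Vol}(\partial_1F)$ over each of these sets is at least $c$. By Lemma A.1, there are at most $C\Phi(\beta,H)$ of them. Take a maximal such family.

For any $q\in B^s(1)$, the set $q+\frac1{18}U_q$ meets some $q_a+\frac1{18}U_a$ at a point $p$. Then $U_q\subset4U_p\subset8U_a$, so $q\in q_a+\frac12U_a$.

Finally, for $y\in U_a$, the two numbers $(f-\ell_a)(q_a\pm y)$ are nonnegative and have sum at most 2. ∎

**Proof of Proposition 3.3.** *First bound.* Write $E(\beta,H)=\mathcal E(\mathcal C(\beta,H),1)$. The map $f\mapsto f(3\,\cdot)/6$ sends $\mathcal C(\beta,H)$ into $\mathcal C(\beta/2,H/2)$. So $\mathcal C(\beta,H)$ splits into at most $e^{E(\beta/2,H/2)}$ classes of diameter at most 6 on $B^s(3)$.

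Apply Lemma 3.2 to one member of a class. Every $f$ in the class then satisfies $|f-\ell_a|\le8$ on $q_a+U_a$. By convexity, $f-\ell_a$ is 32-Lipschitz on $q_a+\frac12U_a$, for the norm with unit ball $U_a$. Take a $\frac1{128}$-net of this set, and record the values of $f-\ell_a$ on it in bins of length $\frac12$. There are at most $C$ possible records per cell, and two functions with the same records differ by at most 1 on $B^s(1)$. Therefore

$$
E(\beta,H)\le E(\beta/2,H/2)+C\Phi(\beta,H).
$$

If $\beta+H\le\frac12$, then $E(\beta,H)=0$. Otherwise $\Phi(\beta/2,H/2)\le\sqrt{9/10}\,\Phi(\beta,H)$. Summing the geometric series proves the first bound.

*Second bound.* Put $\Phi'=\Phi(\beta/\Lambda,H/\Lambda)$. The first bound, applied to $f(3\,\cdot)/\Lambda$, splits $\mathcal Z(\beta,H)$ into at most $e^{C\Phi'}$ classes of diameter at most $\Lambda$ on $B^s(3)$. In each class, pick one member, take its extension in $\mathcal C(\beta,H)$, divide it by $\Lambda$ and apply Lemma 3.2. This gives at most $C\Phi'$ cells and affine functions $\ell_a$ such that $|f-\ell_a|\le3\Lambda$ on $q_a+U_a$, for every $f$ in the class.

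The function $Z(y)=\exp\big((f-\ell_a)(q_a+y)\big)$ is a positive combination of exponentials of linear forms. For $y\in U_a$ and complex $|t|\le1$, it follows that

$$
|Z(ty)|\le Z((\operatorname{Re}t)y)\le e^{3\Lambda}.
$$

By Cauchy's estimate, its Taylor polynomial of degree $D=\lceil13\Lambda\rceil$ approximates it on $\frac12U_a$ within $e^{3\Lambda}2^{-D}\le\frac14e^{-4\Lambda}$.

These polynomials are bounded by $2e^{3\Lambda}$ on $\frac12U_a$ and lie in a space of dimension at most $(D+1)^s$. They split into at most $e^{C\Lambda^{s+1}}$ sets of diameter at most $\frac12e^{-4\Lambda}$. Within one set, the functions $Z$ differ by at most $e^{-4\Lambda}$. Since $Z\ge e^{-3\Lambda}$, their logarithms differ by at most $e^{-\Lambda}$. Doing this on all cells gives entropy at most $C\Lambda^{s+1}\Phi'$, which is the stated bound. ∎

## B Proof of Theorem 4.2

Attention takes convex combinations, so all states have norm at most $Cr$, whatever the length. Choose $R=Cr\ge r$ that bounds the norms of all vectors $W_qz$, $W_kz$ and $Vz$, and put $\beta=R^2$.

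*The functions attached to a pre-prompt.* Fix a head. Let $z_1,\dots,z_{n'}$, with $n'\le n$, be the states of the pre-prompt entering it. They do not depend on the input. For $0\le i\le d$, define $f_i$ by (1), with keys $k_j=RW_kz_j$ and weights

$$
w_{j,0}=1,\qquad w_{j,i}=2+(Vz_j)_i/R\in[1,3]\quad(i\ge1).
$$

At an input position with state $z$, put $q=W_qz/R\in B^s(1)$. Coordinate $i$ of the output of the head is

$$
R\Big(\frac{e^{f_i(q)}+I_i}{e^{f_0(q)}+I_0}-2\Big), \tag{5}
$$

where $I_i$ is the corresponding weighted sum of exponentials over the visible input positions.

*Very long pre-prompts.* Let $0<\delta\le1/e$ and $n_*=me^{2\beta}/\delta$. If $n'>n_*$, subtract $\log(n'/n_*)$ from every $f_i$. Both before and after this change, $I_0\le me^\beta\le\delta e^{f_0(q)}$. The fraction in (5) is therefore within $2\delta$ of $e^{f_i(q)-f_0(q)}$ in both cases, so it changes by at most $4\delta$.

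All the resulting functions lie in $\mathcal Z(\beta,H')$. If $n\le n_*$, then (O1) gives $H'=\log3n$. Otherwise (O2) gives $H'=\log3n_*+6\beta$. In both cases, $H'\le C(H+\log(1/\delta))$.

*Propagation of errors.* Suppose that for two pre-prompts, all $lh(d+1)$ functions agree within $\delta$ on $B^s(1)$. Give both the same input. Let $r\Delta_j$ be the largest distance between corresponding input states after $j$ layers, so that $\Delta_0=0$.

In layer $j+1$, the values $f_i(q)$ differ by at most $\delta+Cr^2\Delta_j$, and the values $\log I_i$ differ by at most $Cr^2\Delta_j$. The fraction in (5) lies in $[1,3]$ and the MLP is Lipschitz. Hence

$$
\Delta_{j+1}\le C(\delta+r^2\Delta_j),\qquad\text{so}\qquad\Delta_l\le Cr^{2(l-1)}\delta.
$$

With $\delta=c\gamma r^{-2(l-1)}$, the two pre-prompts are not $\gamma$-distinguishable. Since $\log(1/\delta)\le C\Lambda$, Proposition 3.3 gives the second term of the theorem.

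*The linear term.* The same estimate on logarithms of sums shows that each layer is $Cr^2$-Lipschitz on the states considered, uniformly in the length. It therefore suffices to record the length, and each token within $c\gamma r^{1-2l}$. There are at most $n(Cr^{2l}/\gamma)^{dn}$ such records. ∎

## C Proof of Lemma 4.4

*Repetitions as biases.* For $\xi\in[0,\infty)^s$, put

$$
w(\xi)=1+\frac{\eta\xi_s}J,\qquad q(\xi)=\frac1{w(\xi)}\Big(\frac{\eta\xi_1}N,\dots,\frac{\eta\xi_{s-1}}N,1\Big).
$$

Given $\pi\in[0,\infty)^s$ and $\omega\in\mathbb R$, form a *group* of $\lceil e^{J\pi_s/\eta}\rceil$ copies of the key

$$
k=\big(N\pi_1/\eta,\ \dots,\ N\pi_{s-1}/\eta,\ \omega-J\pi_s/\eta\big).
$$

Its total unnormalized attention weight at $q(\xi)$ is

$$
\vartheta\exp\Big(\frac{\langle\pi,\xi\rangle+\omega}{w(\xi)}\Big),
$$

where the rounding factor $\vartheta\in[1,2]$ does not depend on $\xi$.

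*Keys.* Let $\Gamma=\{0,\dots,N-1\}^{s-1}\times\{0,\dots,J-1\}$ and $\Theta=\{0,\dots,D-1\}^s$. Let $T=C_1D$, where $C_1\ge5\sqrt s$ is chosen below. For each $(b,\nu)\in\Gamma\times\Theta$, take the group with $\pi=2Tb+\nu$ and $\omega=-T\|b\|^2-\langle\nu,b\rangle$. Then

$$
\langle\pi,\xi\rangle+\omega=T\|\xi\|^2-T\|\xi-b\|^2+\langle\nu,\xi-b\rangle. \tag{6}
$$

There are at most $2N^{s-1}JD^se^{(2T+D)J^2/\eta}$ keys, each of norm $O_s(TN^2/\eta)$. This gives the claimed bounds on their number and size.

*Queries.* Put $\kappa=1/(12\sqrt s)$. For $a\in\Gamma$ and $y\in\frac\kappa D\Theta$, let $\xi$ solve $\xi=a+w(\xi)y$. Explicitly,

$$
w(\xi)=\frac{w(a)}{1-\eta y_s/J}\in[1,3],
$$

so $\|\xi-a\|\le\frac14$. Each coordinate of $q(\xi)-\mathbf e_s$ is then at most $\eta$ in absolute value. These points $q(\xi)$ are the $K$ queries.

*Values.* Fix $a$, and consider at first only the groups $(a,\nu)$. Give the value $v_\nu$ to all keys of group $(a,\nu)$. By (6), the output at the query $(a,y)$ is

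$$
\frac{\sum_\nu\vartheta_\nu v_\nu e^{\langle\nu,y\rangle}}{\sum_\nu\vartheta_\nu e^{\langle\nu,y\rangle}}.
$$

The numerator is an arbitrary polynomial of degree less than $D$ in each of $e^{y_1},\dots,e^{y_s}$. To make the outputs equal the targets, we prescribe its values on a product grid. These values are at most $2D^se^{sD}\alpha^D$ in absolute value.

The one-dimensional nodes $e^{\kappa i/D}$ lie in $[1,2]$, and nodes $i$ and $j$ are at least $\kappa|i-j|/D$ apart. The absolute values of all coefficients of all one-dimensional Lagrange polynomials thus sum to at most

$$
\sum_{i=0}^{D-1}\frac{(3D/\kappa)^{D-1}}{i!\,(D-1-i)!}=\frac{(6D/\kappa)^{D-1}}{(D-1)!}\le(6e/\kappa)^D.
$$

Consequently $|v_\nu|\le(6e/\kappa)^{sD}\,2D^se^{sD}\alpha^D$. This is at most 1 for all $D$ if $\alpha=\alpha(s)$ is small enough.

*Interference.* Let $b\ne a$. At the query $(a,y)$ we have

$$
\|\xi-b\|^2-\|\xi-a\|^2\ge\tfrac12\|a-b\|^2,\qquad
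\langle\nu,\xi-b\rangle\le\tfrac54\sqrt s\,D\|a-b\|\le\tfrac T4\|a-b\|^2.
$$

Compare each group $(b,\nu)$ with the group $(a,0)$, using (6). The groups with $b\neq a$ receive a share of the attention of at most

$$
2D^s\sum_{z\in\mathbb Z^s\setminus\{0\}}e^{-T\|z\|^2/12}.
$$

This is at most $\frac12\alpha^{3D}$ for a large enough $C_1=C_1(s)$. All values lie in $[-1,1]$, so these groups change the output by at most $\alpha^{3D}$. ∎

## D Proof of Theorem 4.3

In part 1 we have $\Lambda\le2H\le2r^2$, so the upper bound follows from Theorem 4.2. We prove the lower bounds.

Because of the mask, the first output column depends only on the pre-prompt and the first input token. We may therefore take $m=1$. Divide all states by $r$. The tokens then lie in $B^d(1)$, the logits are $r^2z_j^\top Az_i$, the biases are divided by $r$, and the precision is $\gamma$.

### D.1 A Prefix that Isolates One Head

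The associated *hard transformer* has no biases. In each of its heads, position $i$ *selects* a position $j\le i$ with the highest score $z_j^\top Az_i$, and receives $Vz_j$.

Call the first head of layer 1 the *storage head* (superscript $\mathrm{st}$). Call the first head of layer 2 the *reading head* (superscript $\mathrm{rd}$). When $l=1$, omit everything below that involves the reading head or the tokens $t_\pm$.

**Definition D.1.** A *frame* is a finite sequence $[S,p,x]$ of tokens in the open unit ball with the following properties in the hard transformer.

- **(F1)** Every highest score is attained at a unique position, with one exception. In the reading head, the highest score for $x$ is attained at exactly two tokens $t_+,t_-$ of $S$. We let $x$ select $t_+$.
- **(F2)** The token $x$ selects $p$ in the storage head, and this is the only time that $p$ is selected. In the other heads of layer 1, $x$ selects a token of $S$.
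- **(F3)** After each layer, the states are nonzero and pairwise distinct. No argument of a ReLU is zero.
- **(F4)** We have $W_q^{\rm st}x\ne0$. There are unit vectors $u\in\ker W_k^{\rm st}$ and $g\in\ker W_q^{\rm st}$ such that
$$
V^{\rm st}u\neq0,\qquad\psi(g)\ne0,\qquad\psi(V^{\rm st}u)\ne0,\qquad V^{\rm rd}(z_--z_+)\ne0.
$$
Here $z_\pm$ are the states of $t_\pm$ after layer 1, $G$ is the Jacobian of the first MLP at position $x$, and $\psi(y)=(z_--z_+)^\top A^{\rm rd}Gy$.

We discard a null set of weights so that all $W_q$ and $W_k$ have rank $s$, and so that the following matrices are invertible in every layer:

$$
I+W_2EW_1\ \ (E\text{ diagonal with entries }0,1),\qquad I+\sum_{i\in\mathcal I}V_i\ \ (\mathcal I\text{ a set of heads}). \tag{7}
$$

**Lemma D.2.** Almost every transformer has a frame.

*Proof.* We repeatedly use Fubini's theorem and the fact that a nonzero polynomial vanishes only on a null set. The sets of weights involved are measurable, since the existence of a sequence of given length with the required properties is a semialgebraic condition.

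*Step 1: the first layer.* Since $s<d$, we can almost surely choose unit vectors $u\in\ker W_k^{\rm st}$ and $g\in\ker W_q^{\rm st}$ with $V^{\rm st}u\ne0$. Put $t_0=\mathbf e_1/2$. Almost surely, no ReLU argument of layer 1 vanishes on the sequence $[t_0]$. Let $G$ be the Jacobian of the MLP there. Let $z_0$ be the resulting state, which is nonzero by (7).

Let $A_1=A^{\rm st},A_2,\dots,A_h$ be the score matrices of layer 1. Since $h<d$, the vectors

$$
a_0=G^\top A^{\rm rd}z_0,\qquad a_i=A_it_0\quad(1\le i\le h)
$$

are almost surely linearly independent. Also, $W_q^{\rm rd}Gg$ and $W_q^{\rm rd}GV^{\rm st}u$ are almost surely nonzero.

By independence, we can choose vectors $f_p,f_x,f_t$ whose inner products with $a_1,\dots,a_h$ are all negative, except that $\langle f_p,a_1\rangle>0$, and such that

$$
\langle f_t,a_0\rangle>\max\big\{0,\ \langle f_p+V^{\rm st}f_p,a_0\rangle,\ \langle f_x+V^{\rm st}f_p,a_0\rangle\big\}.
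$$

For small $\delta>0$, consider the sequence

$$
[t_0,t_+,p,x]=[t_0,\ t_0+\delta f_t,\ t_0+\delta f_p,\ t_0+\delta f_x].
$$

In head $i$ of layer 1, the score of a key $t_0+\delta f$ exceeds that of $t_0$ by $\delta\langle f,a_i\rangle+O(\delta^2)$. So all selections in layer 1 are strict. They all equal $t_0$, except that $p$ and $x$ select $p$ in the storage head. The states after this layer are $z_0$ and

$$
z_+=z_0+\delta Gf_t,\qquad z_p=z_0+\delta G(f_p+V^{\rm st}f_p),\qquad z_x=z_0+\delta G(f_x+V^{\rm st}f_p).
$$

They are nonzero, and $z_0,z_+,z_p$ are distinct. In the reading head, the last three positions strictly select $t_+$. In particular, their queries are nonzero. Fix $\delta$.

*Step 2: the tie.* These properties persist when $x$ moves slightly, and $z_x$ is an invertible affine function of $x$. Since $s\ge2$, we can arrange that:

- $z_x$ differs from the other states;
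- $A^{\rm st}x$ and $A^{\rm st}p$ are linearly independent;
- $W_q^{\rm rd}z_x$ is not parallel to $W_q^{\rm rd}y$ for any $y\in\mathcal Y=\{z_+,z_p,Gg,GV^{\rm st}u\}$.

The map $W_k^{\rm rd}G$ is onto $\mathbb R^s$. So there is $f'$ such that $(Gf')^\top A^{\rm rd}y$ vanishes at $y=z_x$ and at no $y\in\mathcal Y$. There is also $f''$ with

$$
\langle f'',A^{\rm st}p\rangle>0>\langle f'',A^{\rm st}x\rangle.
$$

For small $\epsilon>0$, put $t_-=t_++\epsilon f'$ and $p'=p+\epsilon f''$, and let $S=[t_0,t_+,t_-,p']$.

In the storage head, $p'$ and $p$ now select $p'$, while $x$ still selects $p$. All other selections in layer 1 are $t_0$. Thus $z_x$ is unchanged and $z_-=z_++\epsilon Gf'$. The states of $p'$ and $p$ are within $O(\epsilon)$ of the former $z_p$, and they differ by $\epsilon Gf''\ne0$.

In the reading head, $x$ has an exact tie between $t_+$ and $t_-$. By the choice of $f'$, each of $t_-,p',p$ strictly selects one of $t_\pm$. All requirements that concern layer 1 or the scores of the reading head now hold.

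*Step 3: later layers.* Suppose the requirements hold through layer $j<l$, and for the scores of the reading head. For rational $\epsilon,\epsilon'>0$, append to $S$ the two tokens

$$
p+\epsilon f_\pm,\qquad f_\pm=\pm u-\epsilon'A^{\rm st}x.
$$

For fixed $\epsilon'$ and small $\epsilon$, these requirements are preserved. In the storage head, $x$ still prefers $p$, because $\langle f_\pm,A^{\rm st}x\rangle<0$. In every other selection by $p$ or $x$ treated so far, $p$ was strictly beaten, and so are tokens close to it. The new tokens make the same selections as $p$ and have the same ReLU signs.

Write $z_p,z_x$ now for the states after layer $j$, which the new tokens do not change. The new tokens have states $z_p+\epsilon G_jf_\pm$, where $G_j$ is an invertible product of MLP Jacobians.

There are countably many such extensions. For almost every choice of the remaining weights of layer $j+1$, the following hold for all of them.

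- In each head of this layer other than the reading head, every position gives distinct scores to distinct states. Moreover, $(G_ju)^\top Az_p$ and $(G_ju)^\top Az_x$ are nonzero.
- For every possible pattern of selections and ReLU signs, the ReLU arguments are nonzero, and the output states are nonzero and distinct.
- If $j=1$, then $V^{\rm rd}(z_--z_+)\neq0$.

Each condition says that a nonzero polynomial in those weights does not vanish. For the second item, one sees that the polynomials are nonzero by setting $W_2$ and all $W_o$ to zero.

Take $\epsilon'$ so small that $(G_jf_+)^\top Ay$ and $(G_jf_-)^\top Ay$ have opposite signs, for $y\in\{z_p,z_x\}$ and each head in the first item. Then take $\epsilon$ small. In each of these heads, one of the new tokens beats $p$ for the query of $p$, and one does so for the query of $x$. The requirements thus hold through layer $j+1$. ∎

### D.2 From Hard to Soft Attention

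Fix a frame, and write $\operatorname{sig}(t)=1/(1+e^{-t})$.

**Lemma D.3.** There are $\rho\in(0,\frac12)$, $\mu>0$ and an invertible matrix $L$ such that the following holds for large $r$. Let $p_1,\dots,p_{n'}$ be within $\rho$ of $p$, with $1\le n'\le e^{\mu r^2}$, and let $x'$ be within $\rho$ of $x$. Put

$$
\bar p=\frac{\sum_jp_j\exp(r^2p_j^\top A^{\rm st}x')}{\sum_j\exp(r^2p_j^\top A^{\rm st}x')},\qquad
\zeta=x'-x+V^{\rm st}(\bar p-p),\qquad
\theta=\operatorname{sig}\big(r^2\psi_r(\zeta)\big).
$$

If $\theta\le\rho$, then the last output on $[S,p_1,\dots,p_{n'},x']$ is

$$
o_r+L\zeta+\theta w_r+O(e^{-\mu r^2}). \tag{8}
$$

The vectors $o_r,w_r$, the affine function $\psi_r$ and the implied constant do not depend on $n'$, the $p_j$ or $x'$. As $r\to\infty$, we have $\psi_r\to\psi$ and $w_r\to w\ne0$. When $l=1$, (8) holds with $\theta=0$.

*Proof.* Let $4\mu$ be the smallest gap, in the frame, between a highest score and a lower score for the same query and head. Match each $p_j$ with $p$, match $x'$ with $x$, and match each token of $S$ with itself. Take $\rho$ small enough that all tokens lie in the unit ball.

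We show by induction on the layers that each state is within $C\rho+o(1)$ of the hard state of its match, uniformly in $n'$. For tokens of $S$, the distance is $o(1)$.

Suppose this holds on entering a layer. For small $\rho$ and large $r$, a token whose match does not have the highest score is beaten by at least $3\mu$. All such tokens together receive attention at most

$$
(n'+|S|+1)e^{-3\mu r^2}=O(e^{-2\mu r^2}).
$$

By (F1) and (F2), each head therefore reads a single token up to this error, with two exceptions at position $x'$.

The first exception is the storage head, which returns $V^{\rm st}\bar p$. So the state of $x'$ after layer 1 is $z_x+G\zeta$, plus a fixed vector of norm $O(1/r)$, plus an error $O(e^{-2\mu r^2})$. Here $z_x$ is the hard state after layer 1.

The second exception is the reading head, which splits its attention between $t_+$ and $t_-$. Their states depend only on $r$ and converge to $z_\pm$. Their score difference is thus $\psi_r(\zeta)+O(e^{-2\mu r^2})$ for an affine function $\psi_r$. The tie in (F1) gives $\psi_r\to\psi$. The weight on $t_-$ is then $\theta+O(r^2e^{-2\mu r^2})$.

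Since $\|\bar p-p\|\le\rho$ and $\theta\le\rho$, every head output is within $C\rho+o(1)$ of its hard value. By (F3), the ReLU signs are those of the frame. This closes the induction.

From layer 2 on, $x'$ reads only its own state and states of $S$, up to the errors above. The states of $S$ depend only on $r$, because of the mask. Each remaining step is therefore affine in the state of $x'$, and its linear part is a product of matrices (7). This gives (8) with $L$ invertible. It also shows that $w$ is an invertible image of $V^{\rm rd}(z_--z_+)$, so $w\neq0$. ∎

### D.3 Storing and Reading the Data

Choose an invertible $Q\in\mathbb R^{s\times s}$ with $QW_q^{\rm st}x=\mathbf e_s$. Choose linear maps $R,R':\mathbb R^s\to\mathbb R^d$ with $W_k^{\rm st}R=Q^\top$ and $QW_q^{\rm st}R'=I$.

Apply Lemma 4.4 with a small constant $\eta$, and with parameters $N,J,D$ that satisfy

$$
C_*DN^2\le\eta r^2,\qquad N^{s-1}e^{C_*DJ^2}\le\min\{n-|S|,\ e^{\mu r^2}\}. \tag{9}
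$$

We use the pre-prompt $[S,p_1,p_2,\dots]$ and the inputs $x_{i,\lambda}$, where

$$
p_j=p+r^{-2}Rk_j+\eta v_ju,\qquad x_{i,\lambda}=x+R'(q_i-\mathbf e_s)+\lambda g,\qquad|\lambda|\le\rho/2.
$$

For small $\eta$, these tokens satisfy the hypotheses of Lemma D.3. The logit $r^2p_j^\top A^{\rm st}x_{i,\lambda}$ equals $\langle k_j,q_i\rangle$ plus a term independent of $j$. Hence

$$
\zeta=\zeta_i+\lambda g+\eta\bar v_iV^{\rm st}u. \tag{10}
$$

Here $\zeta_i$ does not depend on the values or on $\lambda$, and $\|\zeta_i\|\le C\eta$ with $C$ independent of $\eta$. Fix $\eta$ so small that, for large $r$,

$$
|\psi_r(\zeta)-\lambda\psi(g)|\le\rho|\psi(g)|/4. \tag{11}
$$

A *message* is a vector $\hat v$ with coordinates in $2\alpha^{2D}\mathbb Z\cap[-\alpha^D,\alpha^D]$. There are at least $2^{DK}$ messages, and Lemma 4.4 gives a pre-prompt for each. For two different messages, some index $i$ satisfies

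$$
\alpha^{2D}\le\Delta:=|\bar v_i-\bar v_i'|\le3\alpha^D.
$$

If $l=1$, then by (8) and (10), the two outputs at $x_{i,0}$ differ by at least

$$
c\alpha^{2D}-Ce^{-\mu r^2}. \tag{12}
$$

If $l\ge2$, the two arguments of the sigmoid differ by an amount that does not depend on $\lambda$. By (F4), this amount is at least $cr^2\Delta$. By (11), we can choose $\lambda$ so that the larger of the two values of $\theta$ equals $\rho$. Then (8) applies to both pre-prompts, and the two values of $\theta$ differ by at least $c\min\{1,r^2\Delta\}$. The terms $L\zeta$ differ by at most

$$
C\Delta\le C\max\{3\alpha^D,r^{-2}\}\min\{1,r^2\Delta\}.
$$

So there is a constant $D_0$ such that, for $D\ge D_0$ and large $r$, the outputs differ by at least

$$
c\min\{1,r^2\alpha^{2D}\}-Ce^{-\mu r^2}. \tag{13}
$$

Whenever the relevant bound (12) or (13) exceeds $\gamma$, we conclude that

$$
\mathsf M(n,r,\gamma)\ge DK=N^{s-1}JD^{s+1}. \tag{14}
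$$

*Part 1.* Choose a constant $c_2\in(0,1]$, and then a constant $c_1>0$, such that

$$
C_*c_2^2\le\min\{\eta,\tfrac\mu2,\tfrac1{2s}\},\qquad 2c_1\le c_2^2,\qquad 2c_1\log(1/\alpha)\le\min\{\tfrac12,\tfrac\mu4\}.
$$

Set

$$
D=\lfloor c_1\Lambda\rfloor,\qquad N=\lfloor c_2r/\sqrt D\rfloor,\qquad J=\lfloor c_2\sqrt{H/D}\rfloor.
$$

For small $\gamma_0$ we have $D\ge D_0$. Since $\Lambda\le2H\le2r^2$, we have $N\ge J\ge1$. Since $n\ge r^s$,

$$
N^{s-1}e^{C_*DJ^2}\le\min\{n^{1-1/(2s)},\ r^{s-1}e^{\mu r^2/2}\}.
$$

So (9) holds for large $r$.

Moreover, $\alpha^{2D}\ge\max\{e^{-\Lambda/2},e^{-\mu r^2/2}\}$. The relevant bound (12) or (13) is therefore at least $c\sqrt\gamma$, which exceeds $\gamma$ for small $\gamma_0$. Now (14) gives $\mathsf M\ge c\Lambda^{s/2+1}r^{s-1}\sqrt H$.

*Part 2.* Take $D=D_0$, $J=1$ and $N=\lfloor c\min\{n^{1/(s-1)},r\}\rfloor$, with $c$ small. For large $n$ and $r$, we have $N\geq1$, (9) holds, and the separation of the outputs is at least a positive constant. Then (14) gives the claim. ∎

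## E Proofs of the Corollaries

**Proof of Corollary 5.1.** Suppose that every pre-prompt of length at most $n$ fails to be $\gamma$-distinguishable from some pre-prompt of length at most $n^c$. The triangle inequality then gives $\mathsf M(n,r,3\gamma)\le\mathsf M(n^c,r,\gamma)$. By Theorem 4.3, the right side is at most $C\sqrt c$ times the left side, with $C$ independent of $c$. This is a contradiction for small $c$. ∎

**Proof of Corollary 5.2.** Pre-prompts that realize different choices of targets are $\gamma$-distinguishable, so $\mathsf K\le\mathsf M$.

Take a largest family of pairwise distinguishable pre-prompts. Every accessible output sequence is within $2\gamma r$, in each column, of the outputs of one member of this family. This gives the volume bound.

For the lower bound, use the construction of Appendix D.3. If $l\ge2$, fix $\lambda=\pm\rho/2$ with $\lambda\psi(g)<0$, so that $\theta\to0$ uniformly by (11). If $l=1$, take $\lambda=0$. Use the messages $\hat v\in\{\pm\alpha^D\}^K$ and the normalized targets

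$$
Y^i_\pm=o_r+L\big(\zeta_i+\lambda g\pm\eta\alpha^DV^{\rm st}u\big).
$$

Put $b=\eta\|LV^{\rm st}u\|>0$. The two targets are $2b\alpha^D$ apart, and by (8) each choice of targets is realized within $b\alpha^{3D}+o(1)$. For every small $\gamma$, there is an integer $D\ge1$ with

$$
2b\alpha^{3D}\le\gamma<\tfrac23b\alpha^D.
$$

Fix this $D$, and define $N,J$ as in part 1 of Appendix D.3. For large $r$, we obtain $\mathsf K\ge K\ge cr^{s-1}\sqrt H$. Sharpness follows from $\mathsf K\le\mathsf M$ and Theorem 4.2. ∎

**Proof of Corollary 5.3.** Let $f$ be the function (1) with unit weights. By (O1) and (O2), after subtracting a constant, $f$ agrees on $B^s(3)$ with a member of $\mathcal C(\beta,\min\{\log3n,6\beta\})$. Apply Lemma 3.2 to $4/\varepsilon^2$ times that member. For $q$ in cell $a$,

$$
f(q)-f(q_a)-\langle\nabla f(q_a),q-q_a\rangle\le\varepsilon^2/2.
$$

The left side is the Kullback–Leibler divergence of the attention row at $q_a$ from the row at $q$. By Pinsker's inequality, these rows are within $\varepsilon$ in $\ell_1$. Using one row per cell proves the upper bound.

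For the lower bound, apply Lemma 4.4 with

$$
D=1,\qquad \eta=1/\sqrt s,\qquad N=\lfloor c\sqrt\beta\rfloor,\qquad J=\big\lfloor c\sqrt{\min\{\log n,\beta\}}\big\rfloor.
$$

Halve the queries and double the keys. For small $c$ and large $\beta$, this gives an admissible attention matrix $T$ with $K=N^{s-1}J$ rows.

Suppose that an $\varepsilon$-approximation $T'$ has rank less than $K$. Choose $y$ with $\|y\|_1=1$ and $y^\top T'=0$. Let $v$ be the values that Lemma 4.4 provides for $\hat v=\alpha\operatorname{sign}(y)$. Then

$$
\alpha=y^\top\hat v\le\|\hat v-Tv\|_\infty+\|(T-T')v\|_\infty\le\alpha^3+\varepsilon,
$$

which is false for $\varepsilon\le\alpha/2$. ∎
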